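\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\partial_e}

\title{A Short Proof of the Exit Time Law for\\ Stochastic Replicator Dynamics with Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \textbf{Abstract:} Avrachenkov and Borkar gave a formula for the exponential rate of the mean time that their stochastic replicator dynamics takes to leave the domain of attraction of an asymptotically stable equilibrium. We determine this rate by a short argument that uses no large deviations theory. As in their work, the potential has a Lipschitz gradient, the equilibrium may lie on a face of the simplex, and the process may start anywhere in the domain. Their formula needs one correction: boundary points near which the complement of the domain has zero capacity must be discarded. The original formula holds exactly when this leaves the potential barrier unchanged. We prove that this is so for every quadratic potential, and give a cubic potential on four species for which it is not.\\

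\noindent \textbf{Key words:} stochastic replicator dynamics; metastability; mean exit time; Arrhenius law; Poincar\'e inequality\\

\noindent \textbf{MSC:} Primary: 91A22 Secondary: 60H10; 60J60; 31C25

\section{Introduction}

This note concerns the time that a noisy population spends near a stable equilibrium. Foster and Young \cite{FY} used small noise to select among the equilibria of replicator dynamics in the stationary regime. An equilibrium that is not selected can still hold the population for a very long time. To quantify this, Avrachenkov and Borkar \cite{AB} introduced a model for potential games in which the population shares are the squared coordinates of a Langevin diffusion on a sphere. Let $F$ be the potential, $\epsilon$ the noise level, $G$ the domain of attraction of an asymptotically stable equilibrium $x^*$, and $\tau$ the exit time from $G$. Their main result, Theorem 3.4 of \cite{AB}, asserts that
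\begin{equation}
\lim_{\epsilon\downarrow0}\epsilon^2\log E_x[\tau]=\frac12\min_{z\in\partial G}\big(F(x^*)-F(z)\big),\qquad x\in G. \label{original}
\end{equation}

The proof in \cite{AB} quotes the exit theorems of Freidlin and Wentzell \cite{FW}. Behind these lie a large deviation principle for paths, the identification of the quasipotential, and a decomposition of the path into excursions from a neighborhood of the equilibrium. Moreover, the theorems quoted assume a smooth boundary across which the drift points strictly inward. The boundary of a domain of attraction is invariant under the flow and need not be smooth. Invariant boundaries require further arguments, see Day \cite{Day} and \cite[Section 5.7]{DZ}. For smooth domains and Morse potentials, finer results that allow critical points on the boundary are due to Nectoux \cite{Nec} and to Le Peutrec, Michel and Nectoux \cite{LMN}. The latter work combines large deviations with semiclassical analysis. Another route, through capacities and Harnack inequalities, is that of \cite{BEGK}. See \cite{Ber} for a survey.

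Closest to our argument is the approach through Dirichlet forms, used by Holley, Kusuoka and Stroock \cite{HKS} for the spectral gap and by Mathieu \cite{M1}, \cite{M2} for exit times. The idea of reading the barrier height from a Poincar\'e inequality in one direction and from a test function in the other belongs to that line of work. It gives estimates in $L^2$, whereas (\ref{original}) concerns a single starting point. We bridge this gap with one crude estimate: over a time $\epsilon^2$ the Girsanov density of the drift is bounded in $L^2$, so from then on the law of the process has a density whose $L^2$ norm is at most a power of $1/\epsilon$. This serves for both bounds. No action functional, excursion decomposition or Harnack inequality is needed, and nothing has to be known about the critical points on $\partial G$.

As printed, (\ref{original}) is false for some potentials, because the minimum can be attained on a part of $\partial G$ that is too thin to matter. That thin boundary pieces, such as punctures, must be excluded in exit problems is well known, see e.g.\ \cite[Section 6]{Sal}. We show that they really do arise for replicator dynamics, and the proof accounts for them at little extra cost.

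In summary, for potentials with Lipschitz gradient: (a) we prove (\ref{original}) with $\partial G$ replaced by its essential part $\de G$, defined in Section 3; (b) we deduce that (\ref{original}) itself holds if and only if its minimum is attained on $\de G$, so that the proof covers every case in which the original statement is true; (c) we verify this condition for all quadratic potentials, which include those in the applications of \cite{AB}; and (d) we give a cubic potential for which it fails.

Section 2 describes the model, and Section 3 contains the proof. Quadratic potentials are treated in Section 4 and the counterexample in Section 5. Section 6 concludes.

\section{Replicator dynamics with potential}

\subsection{Deterministic dynamics}

Let $P^n$, $n\ge2$, be the simplex of probability vectors in $\R^n$. Closures and boundaries of its subsets are taken relative to $P^n$. As in \cite[Section 2]{AB}, the potential $F$ is continuously differentiable and the payoffs $\partial_iF$ are Lipschitz on $P^n$. The replicator equation is
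\begin{equation}
\dot x_i=x_i\big(\partial_iF(x)-x^T\nabla F(x)\big). \label{rep}
\end{equation}
Fix an asymptotically stable equilibrium $x^*$, with support $I^*:=\{i:x_i^*>0\}$. Its domain of attraction $G$ is open in $P^n$. Since a zero coordinate stays zero, $x_i>0$ for all $x\in G$ and $i\in I^*$.

We use the classical change of variables of \cite{Akin}, \cite{Shah}. Let $S$ be the unit sphere of $\R^n$ and $\kappa$ its uniform probability measure. Gradients, Laplacians and balls on $S$ are the intrinsic ones. Put
$$
q(y):=(y_1^2,\dots,y_n^2),\qquad U(y):=\tfrac12\big(F(x^*)-F(q(y))\big),\qquad b:=-\tfrac12\nabla U.
$$
With $x=q(y)$ we have $b_i(y)=\frac12y_i(\partial_iF(x)-x^T\nabla F(x))$. Thus the flow $\phi_t$ of $b$ preserves the sign of each coordinate, and $q$ maps it to the flow of (\ref{rep}). The domain of attraction of $y^*:=\sqrt{x^*}$ (taken coordinatewise) is therefore
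$$
D=\{y\in S:\ q(y)\in G,\ y_i>0\ \ \forall i\in I^*\}.
$$
This set is open in $S$ and relatively closed in $q^{-1}(G)$. As $q(D)=G$ and $q(\bar D)=\bar G$, it follows that $q(\partial D)=\partial G$.\\

\noindent \textbf{Lemma 2.1} We have $U\ge0$ on $\bar D$ and $U>0$ on $\partial D$. For each $a>0$, the set $\bar D\cap\{U<a\}$ lies in a single connected component of $\{U<a\}$.\\

\noindent \textbf{Proof:} Since $U(y^*)=0$ and $U$ decreases strictly along nonconstant orbits, $U>0$ on $D\setminus\{y^*\}$. Take a closed ball $B\subset D$ about $y^*$. Every orbit from $D\setminus B$ crosses $\partial B$, so $U\ge\min_{\partial B}U>0$ on $D\setminus B$, and hence on $\partial D$. Finally, a point of $\bar D\cap\{U<a\}$ is joined to $y^*$ within $\{U<a\}$ by a short arc to a point of $D$, followed by the orbit of that point. \hfill $\Box$

\subsection{Stochastic dynamics}

Write $h:=\epsilon^2\in(0,1]$, and let $W$ be a standard Brownian motion in $\R^n$. The Langevin equation on $S$, in Stratonovich and in Ito form, is
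\begin{eqnarray}
dY&=&b(Y)\,dt+\epsilon(I-YY^T)\circ dW \nonumber\\
&=&\Big(b(Y)-\frac{(n-1)h}{2}Y\Big)dt+\epsilon(I-YY^T)\,dW. \label{sde}
\end{eqnarray}
Its generator is
\begin{equation}
\frac h2\Delta f+b\cdot\nabla f=\frac h2\,e^{U/h}\,\mathrm{div}\big(e^{-U/h}\nabla f\big). \label{gen}
\end{equation}
The process in Theorem 3.4 of \cite{AB} is obtained by folding $Y$ into the positive orthant and squaring its coordinates. In other words, it is $X:=q(Y)$. If $Y_0=\sqrt x$ with $x\in G$, then $q(\partial D)=\partial G$ gives
$$
\tau:=\inf\{t\ge0:Y_t\notin D\}=\inf\{t\ge0:X_t\notin G\}.
$$

\noindent \textbf{Remark:} The term $-\frac12(n-1)hY$ in (\ref{sde}) is missing from Lemma 3.1 of \cite{AB}. It is needed to keep the Ito equation on the sphere. We work with the process as \cite{AB} defines it, through the Stratonovich equation.

\section{The essential boundary and analysis of exit times}

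Let $H_0^1(D)$ be the closure of $C_c^\infty(D)$ in the Sobolev space $H^1(S)$. Its elements and their gradients vanish a.e.\ outside $D$, and it is stable under multiplication by $C^1$ functions.

Call $z\in\partial D$ \textit{removable} if some $g\in H_0^1(D)$ equals $1$ a.e.\ in a neighborhood of $z$ in $S$, and \textit{essential} otherwise. (Removability says that $S\setminus D$ has zero capacity near $z$, but we shall use only the definition.) The essential points form a compact set $\de D$. It contains the boundary of $\bar D$, which is nonempty because $D$ lies in a hemisphere. Set $\de G:=q(\de D)\subset\partial G$ and
$$
\Gamma:=\min_{\de D}U=\frac12\min_{z\in\de G}\big(F(x^*)-F(z)\big)>0.
$$

Let $d\mu:=e^{-U/h}d\kappa$, and write $\|\cdot\|_\kappa$, $\|\cdot\|_\mu$ for the two $L^2$ norms. The letter $C$ denotes varying constants that do not depend on $h$. Besides basic stochastic calculus we use three textbook facts, none of which concerns small noise.
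\begin{itemize}
\item[(F1)] At time $s\le1$, Brownian motion on $S$ has a density bounded by $Cs^{-(n-1)/2}$ \cite[Chapter 5]{Dav}.

\item[(F2)] If $f_B$ is the $\kappa$-mean of $f\in H^1(S)$ over a small ball $B$, then $\int_B(f-f_B)^2d\kappa\le C_B\int_B|\nabla f|^2d\kappa$ \cite[Chapter 1]{Maz}.

\item[(F3)] For a generator of the form (\ref{gen}) and any open set $D$, the killed semigroup $T_tg(y):=E_y[g(Y_t);\tau>t]$ equals $e^{-t\mathcal A}$ on $L^2(D,\mu)$. Here $\mathcal A\ge0$ is the self-adjoint operator with quadratic form $\mathcal E(f):=\frac h2\int|\nabla f|^2d\mu$ and form domain $H_0^1(D)$ \cite[Section 4.4]{FOT}.
\end{itemize}
Let $\lambda:=\inf\{\mathcal E(f):f\in H_0^1(D),\ \|f\|_\mu=1\}$. The spectral theorem and the inequality $(1-e^{-s})^2\le s$, $s\geq 0$, give
\begin{equation}
\|T_tg\|_\mu\le e^{-\lambda t}\|g\|_\mu,\qquad \|f-T_tf\|_\mu^2\le t\,\mathcal E(f) \label{spec}
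\end{equation}
for $g\in L^2(D,\mu)$ and $f\in H_0^1(D)$. The first inequality will bound $\tau$ from above and the second from below. The next lemma lets us apply both at a given starting point.\\

\noindent \textbf{Lemma 3.1} For all $y\in S$, $t\ge h$ and Borel $g\ge0$,
$$
E_y[g(Y_t)]\le Ch^{-(n-1)/2}\|g\|_\kappa.
$$

\noindent \textbf{Proof:} By the Markov property we may take $t=h$. Let $E_y^0$ refer to (\ref{sde}) with $b$ deleted, so that $Y_h$ is spherical Brownian motion at time $h^2$. Since $b$ is tangent to $S$, Girsanov's theorem gives $E_y[g(Y_h)]=E_y^0[Zg(Y_h)]$, where
$$
Z:=e^{N_h-\frac12\langle N\rangle_h},\qquad N_t:=\frac1\epsilon\int_0^tb(Y_u)\cdot dW_u.
$$
Now $\langle N\rangle_h\le\|b\|_\infty^2$, so $E_y^0[Z^2]\le e^{\|b\|_\infty^2}$. By (F1), $E_y^0[g(Y_h)^2]\le Ch^{-(n-1)}\|g\|_\kappa^2$. Apply the Cauchy--Schwarz inequality. \hfill $\Box$

\bigskip

We also need a Poincar\'e inequality in which $h$ does not appear. It is of a classical type, cf.\ \cite{Maz}.\\

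\noindent \textbf{Lemma 3.2} Let $O\subset S$ be a connected open set containing a point $z\in\de D$, and let $K\subset O$ be compact. Then there is a constant $C$ such that
$$
\int_Kf^2d\kappa\le C\int_O|\nabla f|^2d\kappa\qquad\forall f\in H_0^1(D).
$$

\noindent \textbf{Proof:} Otherwise there are $f_k\in H_0^1(D)$ with $\int_Kf_k^2d\kappa=1$ and $\int_O|\nabla f_k|^2d\kappa\to0$. Let $c_k$ be the mean of $f_k$ over a small ball $B\subset O$ about $z$. By (F2), the means of $f_k$ over two overlapping small balls in $O$ differ by $o(1)$. As $O$ is connected, $f_k-c_k\to0$ in $L^2$ of each such ball, hence in $L^2(K)$. Therefore $c_k^2\kappa(K)\to1$, and $f_k/c_k\to1$ in $H^1(B)$. Take $\rho\in C_c^\infty(B)$ equal to $1$ near $z$. Then $\rho=\lim_k\rho f_k/c_k$ belongs to $H_0^1(D)$, so $z$ is removable, a contradiction. \hfill $\Box$

\bigskip

\noindent \textbf{Lemma 3.3} For $y\in D$, $\ \limsup_{h\downarrow0}h\log E_y[\tau]\le\Gamma$.\\

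\noindent \textbf{Proof:} Fix $\delta>0$ and $z\in\de D$ with $U(z)=\Gamma$. Let $w\in\bar D$. By Lemma 2.1, $w$ and $z$ lie in the same component $O$ of $\{U<U(w)+\Gamma+\delta\}$. Choose a closed ball $K\subset O$ about $w$ on which $U\ge U(w)-\delta$. For $f\in H_0^1(D)$, Lemma 3.2 gives
$$
\int_Kf^2d\mu\le Ce^{-(U(w)-\delta)/h}\int_O|\nabla f|^2d\kappa\le Ce^{(\Gamma+2\delta)/h}\int|\nabla f|^2d\mu.
$$
Finitely many of these balls cover $\bar D$, so $1/\lambda\le Ch^{-1}e^{(\Gamma+2\delta)/h}$.

Next, $\|\cdot\|_\kappa\le e^{C/h}\|\cdot\|_\mu$ and $\mu(D)\le1$. The Markov property, Lemma 3.1 and (\ref{spec}) therefore yield
$$
P_y(\tau>h+t)\le E_y[(T_t1_D)(Y_h)]\le e^{C/h-\lambda t},\qquad t\ge0.
$$
Hence
$$
E_y[\tau]\le h+\int_0^\infty\min\{1,e^{C/h-\lambda t}\}\,dt=h+\frac{1+C/h}{\lambda}\le Ch^{-2}e^{(\Gamma+2\delta)/h}.
$$
Let $h\downarrow0$ and then $\delta\downarrow0$. \hfill $\Box$

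\bigskip

\noindent \textbf{Lemma 3.4} For $y\in D$ and $0<\delta<\Gamma/3$, $\ P_y(\tau\le e^{(\Gamma-3\delta)/h})\to0$ as $h\downarrow0$.\\

\noindent \textbf{Proof:} Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\Gamma-\delta]$ and to $0$ on $[\Gamma-\delta/2,\infty)$, and let $f:=\chi(U)1_D$. Every point of the compact set $K:=\bar D\cap\{U\le\Gamma-\delta/2\}$ is in $D$ or is removable. So $K$ is covered by finitely many open sets $O_j$, on each of which some $g_j\in H_0^1(D)$ equals $1$ a.e. Choose $\rho_j\in C_c^\infty(O_j)$ summing to $1$ on $K$. Then $f=\chi(U)\sum_j\rho_jg_j$ a.e., so $f\in H_0^1(D)$. Its gradient is bounded and vanishes where $U<\Gamma-\delta$, whence $\mathcal E(f)\le Ce^{-(\Gamma-\delta)/h}$.

Put
$$
t:=e^{(\Gamma-3\delta)/h},\qquad V:=D\cap\{U<\delta\},\qquad p(w):=1_V(w)P_w(\tau\le t).
$$
For $w\in V$ we have $f(w)=1$ and $T_tf(w)\le P_w(\tau>t)$. Thus $p\le|f-T_tf|$, and (\ref{spec}) gives
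$$
\|p\|_\kappa^2\le e^{\delta/h}\|p\|_\mu^2\le e^{\delta/h}\,t\,\mathcal E(f)\le Ce^{-\delta/h}.
$$

Since $V$ is an open neighborhood of $y^*$, we can fix $s>0$ with $\phi_s(y)\in V$. Gronwall's and Doob's inequalities, applied to (\ref{sde}), give $E_y[\sup_{u\le s}|Y_u-\phi_u(y)|^2]\le Ch$. The orbit segment is a compact subset of $D$, so $P_y(\tau>s,\ Y_s\in V)\to1$. By the Markov property at time $s$ and Lemma 3.1,
$$
P_y(\tau\le t)\le o(1)+E_y[p(Y_s)]\le o(1)+Ch^{-(n-1)/2}e^{-\delta/(2h)},
$$
which tends to $0$. \hfill $\Box$

\bigskip

\noindent \textbf{Theorem 3.1} Let $F$ have a Lipschitz gradient, and let $G$ be the domain of attraction of an asymptotically stable equilibrium $x^*\in P^n$ of (\ref{rep}), interior or not. For every $x\in G$,
\begin{equation}
\lim_{\epsilon\downarrow0}\epsilon^2\log E_x[\tau]=\frac12\min_{z\in\de G}\big(F(x^*)-F(z)\big). \label{main}
\end{equation}
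In particular, (\ref{original}) holds if and only if some maximizer of $F$ on $\partial G$ belongs to $\de G$.\\

\noindent \textbf{Proof:} Take $y=\sqrt x$. Lemma 3.3 is the upper bound. By Lemma 3.4, $E_y[\tau]\ge\frac12e^{(\Gamma-3\delta)/h}$ for small $h$, and $\delta$ is arbitrarily small. \hfill $\Box$

\bigskip

This completes the proof of the exit time law. The following criteria make the last condition easy to check.\\

\noindent \textbf{Corollary 3.1} A point $z\in\partial G$ belongs to $\de G$ in each of these cases:
\begin{itemize}
\item[(i)] $z$ is a limit of points of $P^n\setminus\bar G$;
\item[(ii)] $z_i=0$ for some $i\in I^*$;
\item[(iii)] $z=q(w)$, where $w\in\partial D$ lies on a $C^1$ hypersurface of $S$ disjoint from $D$.
\end{itemize}
Hence (\ref{original}) holds if one maximizer of $F$ on $\partial G$ is of one of these types.\\

\noindent \textbf{Proof:} Let $w\in\partial D$ with $q(w)=z$. In cases (i) and (ii), every neighborhood of $w$ meets an open set disjoint from $D$, namely $q^{-1}(P^n\setminus\bar G)$, resp.\ $\{y_i<0\}$. Elements of $H_0^1(D)$ vanish a.e.\ on this set. In case (iii) they have zero trace on the hypersurface near $w$, by continuity of the trace map on $H^1$. In no case can one of them equal $1$ near $w$. \hfill $\Box$

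\bigskip

\noindent \textbf{Remarks} 1. Case (i) covers every $G$ that is the interior of its closure. Case (iii) covers smooth $\partial D$. For $F\in C^2$ it also covers a nondegenerate saddle $w$ of $U$ of index one, whose local stable manifold is the required hypersurface.

2. The Lipschitz condition was used only for well-posedness and in Gronwall's inequality. Suppose that $\nabla F$ is merely continuous and that (\ref{rep}) has unique solutions. Let $Y$ be the weak solution of (\ref{sde}) given by Girsanov's theorem. Its laws on $[0,s]$ are tight, since the coefficients are bounded, and every limit as $h\downarrow0$ is carried by the unique solution of $\dot y=b(y)$. This replaces Gronwall's inequality, so Theorem 3.1 holds in this case too.

\section{Quadratic potentials and dynamics on graphs}

For linear payoffs the original formula needs no correction, however degenerate the payoff matrix may be.\\

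\noindent \textbf{Theorem 4.1} Let $F(x)=\frac12x^TMx$ with $M$ symmetric. Then (\ref{original}) holds for every asymptotically stable equilibrium $x^*$ and every $x\in G$.\\

\noindent \textbf{Proof:} Let $z$ maximize $F$ on $\partial G$. By Corollary 3.1(ii) we may assume that the support of $z$ contains $I^*$. The set $\partial G$ is invariant and $F$ increases strictly along nonconstant orbits, so $z$ is an equilibrium. Thus $\partial_iF(z)$ takes a single value on the support of $z$, and $(z-x^*)^T\nabla F(z)=0$. On the line $z(t):=z+t(z-x^*)$, which passes through $x^*$ at $t=-1$, we get
$$
F(z(t))=F(z)+t^2\big(F(x^*)-F(z)\big).
$$
By Lemma 2.1, this exceeds $F(z)$ for $t\ne0$.

Let $t_0>0$ be the largest $t$ with $z(t)\in P^n$. At $t_0$ a decreasing coordinate $i$ reaches zero. It satisfies $x_i^*>z_i$, so $i\in I^*$ and $z(t_0)\notin G$. The connected set $\{z(t):0<t\le t_0\}$ misses $\partial G$, by the maximality of $F(z)$, and contains a point outside $G$. It therefore lies outside $\bar G$, and Corollary 3.1(i) applies. \hfill $\Box$

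\bigskip

For instance, let $M=A+\frac12I$, where $A$ is the adjacency matrix of a simple graph. The uniform distribution $x^*$ on a maximal clique of size $m$ is asymptotically stable \cite{Bom}. We have $F(x^*)=\frac12-\frac1{4m}$, while $F(x)\ge\frac14|x|^2\ge\frac1{4n}$ on $P^n$. So the exit rate is given by (\ref{original}) and is at most $\frac14-\frac1{8m}-\frac1{8n}$. This implies the bound in Theorem 4.1 of \cite{AB}.

\section{A counterexample}

We now show that $\de G$ cannot in general be replaced by $\partial G$ in (\ref{main}). Take $n=4$ and
$$
F(x):=x_1-x_4k(x_1),\qquad k(a):=12a^2-6a+1\ge\tfrac14.
$$
The payoff vector is $(1-x_4k'(x_1),\,0,\,0,\,-k(x_1))$. At $x^*:=(1,0,0,0)$ it equals $(1,0,0,-7)$, so the linearization of (\ref{rep}) on the simplex has eigenvalues $-1,-1,-8$. Thus $x^*$ is asymptotically stable, and $F(x^*)=1$.\\

\noindent \textbf{Theorem 5.1} For this $F$ and $x^*$, and every $x\in G$, the left side of (\ref{original}) equals $1/2$ and the right side equals $4/9$.\\

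\noindent \textbf{Proof:} Put $r:=x_2+x_3$. Along an orbit with $x_1>0$ and $r>0$,
$$
\frac d{dt}\,\frac{x_4}r=-k(x_1)\frac{x_4}r,\qquad \frac d{dt}\log\frac{x_1}r=1-x_4k'(x_1).
$$
The first equation gives $x_4\to0$, and the second then gives $r\to0$. So the orbit converges to $x^*$. On the invariant edge $r=0$ we have $F=\Phi(x_1)$ and $\dot x_1=x_1(1-x_1)\Phi'(x_1)$, where
$$
\Phi(a):=12a^3-18a^2+8a-1,\qquad \Phi'(a)=4(3a-1)(3a-2).
$$
A point of this edge is thus attracted to $x^*$ exactly when $x_1>2/3$. Consequently $G$ is dense, and
$$
\partial G=\{x_1=0\}\cup J,\qquad J:=\{r=0,\ 0<x_1\le2/3\}.
$$
On $\{x_1=0\}$ we have $F=-x_4$, with maximum $0$. On $J$ the maximum of $F$ is $\Phi(1/3)=1/9$. So the right side of (\ref{original}) is $\frac12(1-\frac19)=\frac49$.

The face $\{x_1=0\}$ lies in $\de G$ by Corollary 3.1(ii). To see that $J$ misses $\de G$, we use the standard logarithmic cutoff
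$$
\psi_j:=\min\big\{1,(2+j^{-1}\log v)^+\big\},\qquad v:=(y_2^2+y_3^2)^{1/2}.
$$
It vanishes for $v\le e^{-2j}$ and equals $1$ for $v\ge e^{-j}$. Under $\kappa$ the variable $v$ has density $2v$ on $[0,1]$, and $|\nabla v|\le1$. Hence
$$
\int|\nabla\psi_j|^2d\kappa\le\frac2{j^2}\int_{e^{-2j}}^{e^{-j}}\frac{dv}v=\frac2j,
$$
so $\psi_j\to1$ in $H^1(S)$. For any $\rho\in C_c^\infty(\{y_1>0\})$, the function $\rho\psi_j$ is Lipschitz with compact support in $D$. Therefore $\rho\in H_0^1(D)$, and every point of $\partial D$ with $y_1>0$ is removable. Thus $\de G=\{x_1=0\}$, and Theorem 3.1 gives the limit $1/2$. \hfill $\Box$

\bigskip

The equilibria in this example are the edge $x_1=x_4=0$ and four points of the edge $r=0$. So it also meets the requirement in \cite{AB} that the equilibria form a union of lower dimensional manifolds.

\section{Conclusions and future research}

For potentials with Lipschitz gradient, the exit rate follows from the two spectral inequalities (\ref{spec}), a Poincar\'e inequality on sublevel sets, and one short-time change of measure. It is half the potential drop from the equilibrium to the essential boundary. Two questions lie beyond this argument.
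\begin{enumerate}
\item The inequalities (\ref{spec}) rest on reversibility. For games without a potential, is the exit rate still the minimum of the quasipotential over the essential boundary?

\item We have discarded all subexponential factors. Identifying them for potentials on graphs, where the saddles may be degenerate, calls for finer tools such as those of \cite{BEGK}, \cite{LMN}.
\end{enumerate}

\end{document}
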